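# Lower Bounds for Semi-Infinite Reformulations of Polynomial Generalized Semi-Infinite Programs with One Lower Level Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** The classical augmented Lagrangian turns a generalized semi-infinite program with $l$ lower level constraints into a semi-infinite program with $l+1$ auxiliary variables, provided that the lower level problems are stable of degree 2. We ask how many auxiliary variables a local $C^{1,1}$ reformulation needs if, for every $C^1$ objective, it is to create no spurious local solution at the point under study and to have an exact penalty function of order $p$ there. We assume that its index set is semialgebraic and that its constraint function is semialgebraic or $C^\infty$. For $p>1/2$ we construct programs in $n$ variables that need at least $n-6n^{2/3}$ auxiliary variables. They have quartic data and one lower level constraint over a fixed polytope, they are stable of degree 2 everywhere, and they satisfy Mangasarian–Fromovitz conditions at both levels. For polynomial programs with a locally closed feasible set, $n$ auxiliary variables always suffice, and none is needed when $p\le 1/2$. If $C^\infty$ is weakened to any finite order of smoothness, the programs that give the lower bound need only $O(n^{7/9}\log n)$.

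## 1 Introduction

Generalized semi-infinite programming (GSIP) models design centering, reverse Chebyshev approximation and robot maneuverability; see [2, 3]. It differs from semi-infinite programming (SIP) in that the index set moves with the decision variable. A common way to study a GSIP is to convert it into an SIP.

Yang, Chen and Zhou [1] approach optimality conditions through such a conversion. Following Polak and Royset [4], they replace a lower level problem with $l$ constraints by its augmented Lagrangian, which adds $l+1$ variables. Two properties of the resulting SIP matter. Its local solutions should correspond to those of the GSIP, as asserted in [1, Proposition 5.1] under stability of degree 2. It should also have an exact penalty function of some order $p\in\,]0,1]$, as assumed in [1, Theorem 5.1]. We call a reformulation of the constraints *$p$-faithful* at a point if it has both properties there for every $C^1$ objective.

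In this paper we show how far this approach can be taken when the augmented Lagrangian is replaced by an arbitrary *tame* reformulation. Tame means that the new index set is semialgebraic, and that the new constraint function is either $C^{1,1}$ and semialgebraic, or $C^\infty$. For $p>1/2$, we construct polynomial programs with $n$ variables and $l=1$ for which every tame $p$-faithful reformulation has at least $n-6n^{2/3}$ auxiliary variables. These programs satisfy all the assumptions of [1, Proposition 5.1]. Consequently part (ii) of that proposition fails as stated. Moreover, no tame reformulation that keeps exactness of order $p>1/2$ can repair it with a number of variables depending only on $l$.

We also show that the bound is close to the best possible. For polynomial programs with a locally closed feasible set, $n$ auxiliary variables suffice for every $p$, and none is needed for $p\le1/2$. Thus the worst case jumps from $0$ to $(1-o(1))n$ as $p$ passes $1/2$. Tameness is essential to the bound. For every finite $r\ge2$, the same programs have $1$-faithful reformulations of class $C^r$, indexed by a cube, with $O(n^{7/9}\log n)$ auxiliary variables.

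Section 2 reviews earlier work. Section 3 defines faithful reformulations and relates them to error bounds. Section 4 proves the lower bound, and Section 5 proves the upper bounds.

## 2 Literature Review

We study the problem (GSIP)
$$\min\ f(x)\quad\text{s.t.}\quad g(x,t)\le0,\ t\in\Omega\cap\Omega(x),$$
where $x\in\mathbb R^n$, $\Omega\subset\mathbb R^m$ is compact, and $\Omega(x):=\{t: v_i(x,t)\le0,\ i=1,\dots,l\}$. As in [1], the fixed set $\Omega$ does not count towards $l$. We call (GSIP) *polynomial* if $g$ and the $v_i$ are polynomials and $\Omega$ is semialgebraic. The lower level problem $Q(x)$ has the perturbation function and optimal value
$$\nu(x,\varepsilon):=\max\{g(x,t):t\in\Omega,\ v(x,t)\le\varepsilon\},\qquad \varphi(x):=\nu(x,0).$$
The feasible set of (GSIP) is $X:=\{x:\varphi(x)\le0\}$.

If the constraints of $Q(x)$, including those describing $\Omega$, satisfy LICQ, a local change of index variables gives an SIP without auxiliary variables; see Weber [5] and Still [3]. For convex lower level problems, Diehl et al. [6] add variables through Wolfe duality. Royset et al. [7] treat nonconvex lower level problems by a nonsmooth exact penalty. The papers [1, 4] use the $C^{1,1}$ function
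$$\bar g(x,t,\mu,c):=g(x,t)-\frac1{2c}\sum_{i=1}^l\big([cv_i(x,t)+\mu_i]_+^2-\mu_i^2\big).$$
We write (SIPg) for the problem of minimizing $f(x)$ over $(x,\mu,c)\in\mathbb R^n\times\mathbb R^l\times\,]0,\infty[$ subject to $\bar g\le 0$ for all $t\in\Omega$.

Problem $Q(x)$ is *stable of degree 2* if $\nu(x,\cdot)$ has, near $0$, a $C^2$ majorant that touches it at $0$. Since $\Omega$ is compact, Rockafellar's duality theorem [8] (see [1, Lemma 5.1]) then gives
$$\varphi(x)=\min_{\mu,\,c>0}\ \max_{t\in\Omega}\ \bar g(x,t,\mu,c).\tag{1}$$

Let $l=1$ and let $\Omega$ be a polytope. The *lower level MFCQ* holds at $x$ if, for each $t\in\Omega$ with $v(x,t)=0$, some $t'\in\Omega$ satisfies $\langle\nabla_tv(x,t),t'-t\rangle<0$. The *extended MFCQ* [2] holds at $x\in X$ if there is a direction $x^\circ$ with $\langle\nabla_xg(x,t)-\mu\nabla_xv(x,t),x^\circ\rangle<0$ for every active index $t$ and every KKT multiplier $\mu$ of $Q(x)$ at $t$.

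The works above construct reformulations. We know of no published lower bound on the number of auxiliary variables for GSIP. The closest result that we know is the midpoint lemma of Lubin, Vielma and Zadik [9], which bounds the number of integer variables in a mixed-integer convex formulation. We also use infeasible midpoints.

Several other ideas come from elsewhere. Levin, Kileel and Boumal [10] characterized the absence of spurious local solutions by openness. Passing from semialgebraic to smooth functions through Taylor polynomials is Yomdin's method [11]. The code used in Section 4 is that of Kautz and Singleton [12]. Section 5 uses the grid shifting device of Hochbaum and Maass [13] and a construction in the manner of Whitney [14]. We use none of the optimality theorems of [1].

## 3 Faithful Reformulations and Exact Penalty Functions

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is a vector of ones, and $C$ denotes positive constants that may change from line to line.

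**Definition 3.1.** A *reformulation of (GSIP) around $\bar x\in X$ with $k$ auxiliary variables* is a program
$$\min_{(x,y)\in U\times Y} f(x)\quad\text{s.t.}\quad G(x,y,w)\le0,\ w\in T,\tag{2}$$
whose feasible set $Z$ projects onto $X\cap U$. Here $U$ is an open neighborhood of $\bar x$, $Y\subset\mathbb R^k$ is open, $T\subset\mathbb R^{m'}$ is nonempty and compact, and $G$ is $C^{1,1}$ near $U\times Y\times T$. None of these depends on $f$. The reformulation is *tame* if $T$ is semialgebraic and $G$ is semialgebraic or $C^\infty$.

There is no restriction on $m'$, on degrees, or on how $G$ is obtained from the data. Put
$$H(x,y):=\max_{w\in T}G(x,y,w),\qquad G^p_{max}(x,y):=f(x)+\rho H_+^p(x,y).$$
The function $G^p_{max}$ is *exact* at a point of $Z$ if that point is a local minimizer of it for all large $\rho$. Exactness of either integral-type penalty function of [1] implies exactness of $G^p_{max}$, because the integral terms are at most $CH_+^p$. Our lower bounds therefore cover all three types.

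**Definition 3.2.** A reformulation is *$p$-faithful at $\bar x$* if there is $\bar y$ with $(\bar x,\bar y)\in Z$ such that:

(F1) for every $f\in C^1(\mathbb R^n)$, if $(\bar x,\bar y)$ solves (2) locally, then $\bar x$ solves (GSIP) locally;

(F2) for every $f\in C^1(\mathbb R^n)$, if $\bar x$ solves (GSIP) locally, then $G^p_{max}$ is exact at $(\bar x,\bar y)$.

We translate these properties into geometric terms. Part (i) below is a version of the criterion in [10].

**Proposition 3.1.** *Let $(\bar x,\bar y)\in Z$ and $0<p'<p\le1$.*

(i) *(F1) holds iff every neighborhood of $(\bar x,\bar y)$ in $Z$ projects onto a neighborhood of $\bar x$ in $X$.*

(ii) *The error bound*
$$\operatorname{dist}(x,X)\le CH_+^p(x,y)\quad\text{for all }(x,y)\text{ near }(\bar x,\bar y)\tag{3}$$
*implies (F2). Conversely, (F2) implies (3) with $p'$ in place of $p$.*

Proof: Every nonempty closed set $F$ has a regularized distance $\Delta_F$. This function lies between two positive multiples of $\operatorname{dist}(\cdot,F)$ and is smooth with bounded gradient outside $F$ [15, Chapter VI, Theorem 2]. Hence $\Delta_F^\beta\in C^1$ for every $\beta>1$.

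(i) Sufficiency is immediate. For necessity, let $F$ be the projection of a compact neighborhood of $(\bar x,\bar y)$ in $Z$, and take $f=-\Delta_F^2$. Then $(\bar x,\bar y)$ solves (2) locally. By (F1), all points of $X$ near $\bar x$ lie in $F$.

(ii) If $\bar x$ solves (GSIP) locally, then $f(x)+C\operatorname{dist}(x,X)\ge f(\bar x)$ near $\bar x$, since $f$ is locally Lipschitz. So (3) gives (F2). For the converse, apply (F2) to $f=-\Delta_{\operatorname{cl}X}^{p/p'}$. □

## 4 Lower Bounds for Reformulations of GSIP

Let $0\le a<q$ be integers. Let $\xi_1,\dots,\xi_d\in\{0,1\}^e$ each have exactly $q$ ones, and assume that $\langle\xi_i,\xi_j\rangle\le a$ for $i\ne j$. Put $I:=[0,1]^d$, $\gamma:=q-a$ and, for $h\in\mathbb R^d$,
$$M_{ij}:=a-\langle\xi_i,\xi_j\rangle,\qquad S_i(h):=\sum_{j=1}^dM_{ij}h_j^2,\qquad \omega(h):=q\|h\|_\infty^2-a\|h\|^2.$$
Then $M_{ii}=-\gamma$, $0\le M_{ij}\le a$ for $j\neq i$, and
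$$\max_i\,(-S_i(h))\ge\omega(h).\tag{4}$$

Each form $S_i$ has only one negative eigenvalue, which is why one lower level constraint will be enough. The matrix $M$ has rank at most $e$. This will let $d$ nonconvex constraints be active together on a $d$-dimensional manifold at the price of only $e+1$ further variables, even when $e$ is much smaller than $d$.

**Example 4.1.** Let $n=1+d+e$ and $x=(s,u,z)\in\mathbb R\times\mathbb R^d\times\mathbb R^e$. For $\sigma\in[0,1]$ and $\theta\in I$ put
$$\ell_j(\sigma):=2\sigma u_j-\sigma^2s,\qquad R_i:=\langle\xi_i,z\rangle+\sum_{j\ne i}M_{ij}\ell_j(\theta_j).$$
For each $i=1,\dots,d$ we take the following five pairs of functions of $(x,\theta)$, all linear in $x$.

| Type | $A$ | $B$ |
|---|---|---|
| 1 | $R_i-\gamma\ell_i(\theta_i)$ | $2q(u_i-\theta_is)$ |
| 2 | $R_i-\gamma\ell_i(0)-2qu_i$ | $0$ |
| 3 | $R_i-\gamma\ell_i(1)+2q(u_i-s)$ | $0$ |
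| 4 | $-u_i$ | $0$ |
| 5 | $u_i-s$ | $0$ |

List these pairs as $(A_b,B_b)$, $b=1,\dots,5d$. Let $\Omega$ be the polytope of all $t=(\theta,\lambda,\zeta)$ with $\theta\in I$, $\lambda$ in the unit simplex of $\mathbb R^{5d}$, and $\zeta\in[0,1]$. With $\Lambda(x):=2+8q^2\|x\|^2$, define
$$g(x,t):=\sum_b\lambda_b(A_b+B_b)-\Lambda(x)\big(\zeta+1-\|\lambda\|^2\big),\qquad v(x,t):=2\sum_b\lambda_bB_b-\Lambda(x)\zeta .$$
This is a polynomial GSIP with $l=1$ and data of degree at most 4.

**Proposition 4.1.** *Example 4.1 has the following properties.*

(i) *For every $x\in\mathbb R^n$, $Q(x)$ is feasible, is stable of degree 2, and satisfies the lower level MFCQ.*

(ii) *Every $x\in X$ has the form $(s,s\tau,z)$ with $s\ge0$ and $\tau\in I$. For all $x$ of this form,*
$$\varphi_+(x)=\max_i\,[\langle\xi_i,z\rangle+sS_i(\tau)]_+.\tag{5}$$

(iii) *The function $\varphi$ is Lipschitz, the extended MFCQ holds at $0\in X$, and*
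$$C^{-1}\varphi_+(x)\le\operatorname{dist}(x,X)\le C\varphi_+(x),\qquad x\in\mathbb R^n.\tag{6}$$

Proof: (i) We have $2|B_b|\le4\sqrt2\,q\|x\|\le\Lambda(x)-1$. Hence $v\le-1$ when $\zeta=1$. Since $\partial v/\partial\zeta<0$, this gives feasibility and the lower level MFCQ.

Let $|\varepsilon|\le1$, $\bar A:=\sum_b\lambda_bA_b$ and $\bar B:=\sum_b\lambda_bB_b$. Under the constraint $v\le\varepsilon$, the best $\zeta$ satisfies $\Lambda\zeta=[2\bar B-\varepsilon]_+$. It gives $g$ the value
$$\varepsilon/2+\bar A-|\bar B-\varepsilon/2|-\Lambda\,(1-\|\lambda\|^2).$$
Moreover,
$$\sum_b\lambda_b|B_b-\varepsilon/2|-|\bar B-\varepsilon/2|\le\sum_{b\ne b'}\lambda_b\lambda_{b'}|B_b-B_{b'}|\le\Lambda\,(1-\|\lambda\|^2).$$
So the maximum over $\lambda$ is attained at a vertex, and
$$\nu(x,\varepsilon)=\frac\varepsilon2+\max_b\nu_b(\varepsilon),\qquad \nu_b(\varepsilon):=\max_{\theta\in I}\big(A_b-|B_b-\varepsilon/2|\big).\tag{7}$$

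Stability of degree 2 follows if each $b$ satisfies $\nu_b(\varepsilon)\le\varphi(x)+C_x\varepsilon^2$ for small $|\varepsilon|$. This is clear when $B_b(x,\cdot)\equiv0$. Two cases remain for the $i$th pair of type 1.

First let $u_i<0$ or $u_i>s$, and put $\sigma=0$ or $\sigma=1$, respectively. The identity
$$\ell_i(\sigma)-\ell_i(\theta_i)=(\sigma-\theta_i)\big[(u_i-\theta_is)+(u_i-\sigma s)\big]$$
gives $A_b-|B_b|\le R_i-\gamma\ell_i(\sigma)+q|u_i-\sigma s|$. The function $A$ of type 2 or 3 exceeds the right-hand side by $q|u_i-\sigma s|>0$. Thus $\nu_b(\varepsilon)<\varphi(x)$ for small $|\varepsilon|$.

Next let $0\le u_i\le s$ and $s>0$. With $\delta:=u_i-\theta_is\in[-s,s]$ we have $-\ell_i(\theta_i)=(\delta^2-u_i^2)/s$. The function $\gamma\delta^2/s$ is $2q$-Lipschitz on $[-s,s]$. So, for $|\varepsilon|\le4qs$,
$$A_b-|B_b-\varepsilon/2|\le R_i-\frac{\gamma u_i^2}{s}+\frac{\gamma\varepsilon^2}{16q^2s},\tag{8}$$
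with equality when $\varepsilon=0$ and $\theta_i=u_i/s$. As $R_i$ does not involve $\theta_i$, we get $\nu_b(\varepsilon)\le\nu_b(0)+C_x\varepsilon^2$.

(ii) By (7), types 4 and 5 force $0\le u_i\le s$ on $X$. Let $u=s\tau$ with $s\ge 0$ and $\tau\in I$. Then $\max_\sigma\ell_j(\sigma)=s\tau_j^2$. By (8), or directly if $s=0$, the $i$th pair of type 1 has $\nu_b(0)=\langle\xi_i,z\rangle+sS_i(\tau)$. Types 2 and 3 reproduce its values $A_b-|B_b|$ at $\theta_i=0$ and $\theta_i=1$, and types 4 and 5 are nonpositive. This proves (5).

(iii) By (7), $\varphi$ is Lipschitz, which gives the first inequality in (6). For large $\kappa$, the point $x^\circ:=(2,\mathbf 1,-\kappa\mathbf 1)$ satisfies
$$A_b(x^\circ,\theta)+|B_b(x^\circ,\theta)|\le-1\quad\text{for all }b\text{ and }\theta.$$
Hence $x+\varphi_+(x)x^\circ\in X$, which gives the second inequality.

If a KKT multiplier $\mu$ is positive, then $v=0$ and so $\zeta<1$. Stationarity in $\zeta$ then yields $\mu\le1$. Since $\nabla\Lambda(0)=0$, at $x=0$ we obtain
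$$\langle\nabla_xg-\mu\nabla_xv,x^\circ\rangle=\sum_b\lambda_b\big(A_b+(1-2\mu)B_b\big)(x^\circ,\theta)\le-1.\qquad\square$$

We need three facts from real algebraic geometry. A set has *complexity at most $N$* if it is a Boolean combination of sign conditions on at most $N$ real polynomials of degree at most $N$. The complexity of a map is that of its graph.

**(S1)** [16] A set defined by a fixed first-order formula from real constants and sets of complexity at most $N$ has complexity bounded in terms of $N$ and the formula. A semialgebraic map on $I$ is $C^1$ outside a nowhere dense semialgebraic set.

**(S2)** [17] The zero set of a nonzero polynomial of degree at most $N$ meets at most $C(d,N)J^{d-1}$ of the $J^d$ closed cubes of side $1/J$ that tile $I$. This is the covering form of Wongkew's bound on the volume of tubes.

**(S3)** [18, Notation 5.15, Theorem 5.16] Let $\mathcal P$ consist of at most $L$ polynomials of degree at most $N$ on $\mathbb R^j\times\mathbb R$. There is a family $\mathcal P'$ of at most $C(N)L^2$ polynomials on $\mathbb R^j$, of degree at most $C(N)$, with the following property. Suppose that the members of $\mathcal P'$ have constant signs on a connected semialgebraic set $D$. Then, over $D$, the real roots of those members of $\mathcal P$ that do not vanish on the whole fiber form finitely many disjoint continuous graphs. Each member of $\mathcal P$ has constant sign on each graph and on each band between, above or below them.

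The first lemma finds a chord with $\omega>0$ inside a fiber of any semialgebraic map to a space of small dimension.

**Lemma 4.1.** *Let $k<d(1-a/q)$. For each $N$ there is $\epsilon_N>0$ such that every map $\psi:I\to\mathbb R^k$ of complexity at most $N$ admits $\tau,\tau'\in I$ with*
$$\psi(\tau)=\psi(\tau'),\qquad\omega(\tau-\tau')\ge\epsilon_N.$$

Proof: Put $\beta:=q(d-k)/d-a>0$. Let $P$ be the orthogonal projection onto a subspace of codimension at most $k$. Its trace is at least $d-k$, so $P_{ii}\ge(d-k)/d$ for some $i$. The normalized $i$th column $h$ of $P$ satisfies $h_i^2=P_{ii}$. Hence every such subspace contains a unit vector $h$ with $\omega(h)\ge\beta$. Fix $\delta>0$ so that $\omega\ge\beta/2$ within distance $\delta$ of every unit vector with this property.

Let $O$ be the dense open set of interior points of $I$ near which $\psi$ is $C^1$ of constant rank. The orthogonal projection $P(\tau)$ onto $\ker D\psi(\tau)$ is continuous on $O$. Fix a finite semialgebraic partition of the set of all orthogonal projections into pieces of diameter at most $\delta$ in the operator norm. Let $O_1,O_2,\dots$ be their preimages in $O$.

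The set $\Sigma:=I\setminus\bigcup_j\operatorname{int}O_j$ has empty interior. By (S1), its complexity is bounded independently of $\psi$. So $\Sigma$ lies in the zero set of a nonzero polynomial of bounded degree, namely the product of the nonzero polynomials that describe it. By (S2), some closed cube in $I$ of side $2\eta$ misses $\Sigma$, where $\eta>0$ does not depend on $\psi$. Being connected, this cube lies in a single set $\operatorname{int}O_j$.

Let $\tau'$ be its center, and choose a unit vector $h\in\ker D\psi(\tau')$ with $\omega(h)\ge\beta$. On the cube, the vector field $P(\cdot)h$ is continuous, has norm at most 1, and stays within $\delta$ of $h$. By Peano's theorem it has an integral curve that starts at $\tau'$ and remains in the cube for time $\eta$. The map $\psi$ is constant on this curve. Its endpoint $\tau$ satisfies $\|(\tau-\tau')/\eta-h\|\le\delta$, so $\omega(\tau-\tau')\ge\beta\eta^2/2$. □

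The second lemma deals with sets described by many polynomials. It is important that the exponent of $L$ does not depend on their degree.

**Lemma 4.2.** *For all $k\ge0$ and $N$ there are $c>0$ and $N'$ with the following property. Let $\mathcal P$ consist of at most $L$ polynomials of degree at most $N$ on $\mathbb R^d\times\mathbb R^k$, where $L\ge1$. Then there is a cube $I'\subset I$ of side at least $cL^{-2^k}$ such that each point of $I'\times\mathbb R^k$ lies on the graph of a continuous map $I'\to\mathbb R^k$ of complexity at most $N'$, and all members of $\mathcal P$ have constant signs on this graph.*

Proof: For $k=0$, use (S2) with $J=\lfloor C(d,N)L\rfloor+1$ to find a cube that misses the zeros of all nonzero members of $\mathcal P$.

Let $k\ge1$. Apply the induction hypothesis to the family $\mathcal P'$ from (S3). This gives a cube $I'$ of the required size. Given $(\tau,y',y_k)\in I'\times\mathbb R^{k-1}\times\mathbb R$, let $D$ be the graph through $(\tau,y')$ provided by induction, and apply (S3) over $D$.

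Take one of the root functions over $D$, and a member $P\in\mathcal P$ that has it as a root over $(\tau,y')$ without vanishing on that whole fiber. By constancy of signs, $P$ is nonzero on all bands and vanishes on a fixed collection of the graphs. So the root function is the $j$th distinct real root of $P$, for one $j\le N$, throughout $D$. By (S1), its complexity is bounded independently of $L$.

We now choose the last component of the map so that it takes the value $y_k$ at $\tau$. If the given point lies on a root function, we use that function. If it lies in a bounded band, we use a fixed convex combination of the two adjacent root functions. If it lies in an unbounded band, we use a root function plus a constant, or a constant if there are no roots. In each case the complexity is bounded, and the signs are constant on the graph. □

We can now prove the lower bound.

**Theorem 4.1.** *Consider a tame reformulation of Example 4.1 around $0$ with $k$ auxiliary variables, and let $p\in\,]1/2,1]$. Under either of the following assumptions,*

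(i) *the reformulation is $p$-faithful at $0$;*

(ii) *there is a compact semialgebraic set $K\subset Y$ such that every $x\in X$ near $0$ satisfies $(x,y)\in Z$ for some $y\in K$, and $\operatorname{dist}(x,X)\le CH_+^p(x,y)$ for all $x$ near $0$ and all $y\in K$;*

*we have*
$$k\ge d\,(1-a/q).$$

Proof: By Proposition 3.1, (i) implies (ii) with any smaller exponent in $]1/2,p[$ and with $K$ a small closed ball around $\bar y$. So we assume (ii), and suppose that $k<d(1-a/q)$. For $\tau\in I$ and small $s>0$, put
$$x(s,\tau):=s\,(1,\tau,z(\tau)),\qquad z(\tau):=\sum_{j=1}^d\tau_j^2\Big(\xi_j-\frac aq\mathbf 1\Big).$$
Then $\langle\xi_i,z(\tau)\rangle=-S_i(\tau)$ for every $i$. By (5), $x(s,\tau)\in X$. All constants below are independent of $s$.

Firstly, we claim that for $y\in K$ and any fixed $C_0\ge0$,
$$\max\{H(x(s,\tau),y),\,H(x(s,\tau'),y)\}\le C_0s^2\quad\Longrightarrow\quad\omega(\tau-\tau')\le Cs^{2p-1}.\tag{9}$$
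Let $\tilde x$ be the midpoint of $x(s,\tau)$ and $x(s,\tau')$. These two points are at distance $O(s)$, and $\nabla_xG$ is Lipschitz in $x$ near $0$, uniformly on $K\times T$. Hence $H(\tilde x,y)\le Cs^2$. On the other hand, (5) and (4) give
$$\varphi_+(\tilde x)\ge s\max_i\Big[S_i\Big(\frac{\tau+\tau'}2\Big)-\frac{S_i(\tau)+S_i(\tau')}2\Big]=\frac s4\max_i\,(-S_i(\tau-\tau'))\ge\frac s4\,\omega(\tau-\tau').$$
By (6) and (ii), $\varphi_+(\tilde x)\le Cs^{2p}$. This proves (9).

Secondly, let $E\subset I\times K$ project onto $I$ and be a Boolean combination of sign conditions on at most $L$ polynomials of degree at most $N$. By Lemma 4.2, $E$ contains the graph of a map of complexity at most $N'$ over a cube of side at least $cL^{-2^k}$. Rescale this cube to $I$ and apply Lemma 4.1. Since $\omega$ is homogeneous of degree 2, we obtain
$$(\tau,y),(\tau',y)\in E\quad\text{with}\quad\omega(\tau-\tau')\ge c_NL^{-2^{k+1}},\tag{10}$$
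where $c_N>0$ does not depend on $E$ or $L$.

*Case 1: $G$ is semialgebraic.* Take $E:=\{(\tau,y)\in I\times K:H(x(s,\tau),y)\le0\}$. It projects onto $I$ by (ii). By (S1), $L$ and $N$ can be chosen independently of $s$. Then (9) and (10) contradict each other as $s\downarrow0$.

*Case 2: $G$ is $C^\infty$.* Fix an integer $r\ge2$ with
$$2^{k+2}(k+m')/r<2p-1,\tag{11}$$
and put $\eta:=s^{2/r}\ge s$. Grids of mesh $\eta$ cut $K$ into $O(\eta^{-k})$ nonempty pieces $K_\alpha$, and $T$ into $O(\eta^{-m'})$ nonempty pieces $T_\beta$. Let $P_{\alpha\beta}$ be the Taylor polynomial of $G$ of degree $r-1$ at a point of $\{0\}\times K_\alpha\times T_\beta$. For small $s$,
$$|G-P_{\alpha\beta}|(x(s,\tau),y,w)\le C_1\eta^r=C_1s^2\quad\text{for }(\tau,y,w)\in I\times K_\alpha\times T_\beta.$$
Take
$$E:=\bigcup_\alpha\bigcap_\beta\big\{(\tau,y)\in I\times K_\alpha:\ P_{\alpha\beta}(x(s,\tau),y,w)\le C_1s^2\ \text{ for all }w\in T_\beta\big\}.$$
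This set contains every $(\tau,y)\in I\times K$ with $H(x(s,\tau),y)\le0$, so it projects onto $I$. On $E$ we have $H(x(s,\tau),y)\le2C_1s^2$.

By (S1), each set in braces has complexity bounded independently of $s$, $\alpha$ and $\beta$. Thus (10) applies with $N$ fixed and $L\le Cs^{-2(k+m')/r}$. Together with (9), it gives
$$s^{2^{k+2}(k+m')/r}\le Cs^{2p-1}$$
for all small $s$. This contradicts (11). □

**Corollary 4.1.** *For every $n\ge3$ there is a polynomial GSIP in $n$ variables, with $l=1$, degree at most 4 and the properties in Proposition 4.1, such that the following holds. For every $p\in\,]1/2,1]$, every tame reformulation that is $p$-faithful at $0$ has at least*
$$\max\big\{\lfloor (n-1)/2\rfloor,\ n-6n^{2/3}\big\}$$
*auxiliary variables.*

Proof: For the first bound, take $q=1$, $a=0$, $d=\lfloor(n-1)/2\rfloor$, $e=n-1-d$, and distinct coordinate vectors $\xi_i$.

The second bound is positive only for $n>216$. In that case let $q$ be the power of 2 with $n^{1/3}\le q<2n^{1/3}$, and put
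$$a=3,\qquad e=q^2,\qquad d=n-1-q^2.\tag{12}$$
Then $q>3$ and $1\le d\le q^3$. Choose $d$ distinct polynomials of degree at most 2 over the field $\mathbb F_q$, and let $\xi_i$ be the indicator vectors of their graphs in $\mathbb F_q^2$. Each $\xi_i$ has $q$ ones, and $\langle\xi_i,\xi_j\rangle\le2$ for $i\ne j$. Theorem 4.1 gives
$$k\ge d-3d/q\ge n-q^2-3n/q\ge n-6n^{2/3},$$
because $\sigma^2+3/\sigma\le6$ for $\sigma\in[1,2]$. We use whichever of the two choices gives the larger bound. □

**Corollary 4.2.** *Let $n\ge7$. The GSIP of Corollary 4.1 satisfies the assumptions of [1, Proposition 5.1]. Nevertheless, for every feasible point $(0,\hat\mu,\hat c)$ of (SIPg), there is a $C^1$ objective for which this point solves (SIPg) locally and $0$ does not solve (GSIP) locally.*

Proof: The assumptions hold by Proposition 4.1(i) and the compactness of $\Omega$. By (1), (SIPg) is a tame reformulation with $k=2$. By (1) and (6), it satisfies (3) with $p=1$, so (F2) holds at $(0,\hat\mu,\hat c)$. Since $2<\lfloor(n-1)/2\rfloor$, (F1) fails there. □

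**Remark 4.1.** The proof of [1, Proposition 5.1(ii)] compares $(\hat x,\hat\mu,\hat c)$ with points $(x,\mu_x,c_x)$, where $x$ is near $\hat x$. The difficulty is that $(\mu_x,c_x)$ need not be near $(\hat\mu,\hat c)$. Theorem 4.1(ii) shows that even asking for bounded multipliers is costly. By (6), the lower bound applies to every tame reformulation that satisfies weak duality, $H\ge\varphi$, and certifies the feasible points near $0$ with $y$ in a compact subset of $Y$. Indeed, such a subset lies in a finite union of closed balls contained in $Y$.

## 5 Upper Bounds for Reformulations of GSIP

We first show that the leading term $n$ and the range $p>1/2$ in Corollary 4.1 cannot be improved. We use the following special case of a theorem of Pawłucki.

**Lemma 5.1.** [19] *Let $A\subset\mathbb R^n$ be compact and semialgebraic, and let $\delta:A\to\mathbb R$ be continuous and semialgebraic. Then there are a finite union of simplices $P\subset\mathbb R^n$ and a semialgebraic homeomorphism $\Theta:P\to A$ such that $\Theta$ and $\delta\circ\Theta$ extend to semialgebraic $C^2$ maps near $P$.*

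**Theorem 5.1.** *Let (GSIP) be polynomial, and let $X$ be locally closed at $\bar x\in X$. Then there is a tame reformulation that is $p$-faithful at $\bar x$*

(i) *with $n$ auxiliary variables, for every $p\in\,]0,1]$;*

(ii) *with no auxiliary variable, for every $p\in\,]0,1/2]$.*

Proof: The set $X$ is semialgebraic. Choose a closed ball $A$ centered at $\bar x$ such that $X\cap A$ is closed. Put $U:=\operatorname{int}A$ and $\delta:=\operatorname{dist}(\cdot,X\cap A)$. Note that (3) for one exponent implies (3) for all smaller ones.

(i) Take $\Theta$ from Lemma 5.1. By invariance of domain, $Y:=\Theta^{-1}(U)$ is open in $\mathbb R^n$. Impose the $2n+1$ constraints
$$\pm(x_j-\Theta_j(y))\le0\quad(j=1,\dots,n),\qquad\delta(\Theta(y))\le0.$$
Then $Z$ projects homeomorphically onto $X\cap U$, and $\operatorname{dist}(x,X)\le\|x-\Theta(y)\|+\delta(\Theta(y))\le CH_+(x,y)$. So Proposition 3.1 applies.

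(ii) Take $T:=\{(w,\delta(w)^2):w\in A\}$ and $G(x,w,w_0):=w_0-\|x-w\|^2$. Then $H\le0$ on $X\cap U$ and $H\ge\delta^2$ on $U$. Hence $Z=X\cap U$, and (3) holds with $p=1/2$. □

Next we show that tameness cannot be dropped from Theorem 4.1. From now on, Example 4.1 is taken with $n>216$ and with the code chosen after (12). Since $a=3$ and $\langle\xi_i,\xi_j\rangle\le2$ for $i\ne j$,
$$S_i(h)\ge\|h\|^2-q\|h\|_\infty^2.\tag{13}$$
In contrast with Lemma 4.1, a short label can separate all pairs $\tau,\tau'$ with $S_i(\tau-\tau')<0$ if it is not required to be semialgebraic.

**Lemma 5.2.** *There are $k_0=O(n^{7/9}\log n)$ and a map $\iota:I\to[0,1]^{k_0}$ such that*
$$-S_i(\tau-\tau')\le81q\,\|\iota(\tau)-\iota(\tau')\|^2\quad\text{for all }i\text{ and all }\tau,\tau'\in I.$$

Proof: Put $J:=\lceil n^{2/9}\rceil$ and $W:=\lceil9qJ^2+4d/J\rceil=O(n^{7/9})$. An $\ell_1$-ball of radius $W$ in $\mathbb Z^d$ has at most $(2d+1)^W$ points. So $\mathbb Z^d$ can be colored greedily with $(2d+1)^W$ colors, in such a way that distinct points at $\ell_1$-distance at most $W$ have different colors.

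For $\tau\in\mathbb R^d$ and a shift $\sigma\in\{0,1/J,\dots,(J-1)/J\}$, call a coordinate $j$ *bad* if the fractional part of $\tau_j-\sigma$ is less than $1/J$. Each $j$ is bad for exactly one shift. Choose a shift $\sigma(\tau)$ with at most $d/J$ bad coordinates, and put $F(\tau):=\lfloor\tau-\sigma(\tau)\mathbf 1\rfloor\in\mathbb Z^d$. Let $\chi(\tau)\in\{0,1\}^{k_0}$ encode $\sigma(\tau)$ and the color of $F(\tau)$, where
$$k_0:=\lceil\log_2(J(2d+1)^W)\rceil=O(n^{7/9}\log n).$$

Writing $h:=\tau-\tau'$, we claim that
$$\|h\|_\infty\ge1,\quad\|h\|^2\le9q\quad\Longrightarrow\quad\chi(\tau)\ne\chi(\tau').\tag{14}$$
We may assume that the two shifts agree. Then $F(\tau)\ne F(\tau')$, since $\|h\|_\infty\ge1$. Let $m_j:=|F_j(\tau)-F_j(\tau')|$. If $j$ is bad for neither point and $m_j\ge1$, then $|h_j|\ge m_j-1+1/J\ge m_j/J$, so $m_j\le J^2h_j^2$. At most $2d/J$ coordinates are bad for one of the points, and for these $m_j\le|h_j|+1\le h_j^2+2$. Thus $\sum_jm_j\le W$, and (14) follows.

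Define
$$\iota(\tau):=\sum_{j\ge0}2\cdot3^{-j-1}\chi(3^j\tau).$$
Let $\tau,\tau'\in I$ satisfy $S_i(h)<0$, and choose $j\ge0$ with $1\le3^j\|h\|_\infty<3$. By (13), $\|3^jh\|^2\le9q$, so $\chi(3^j\tau)\ne\chi(3^j\tau')$. Two points of the ternary Cantor set whose digits in place $j+1$ differ are at least $3^{-j-1}$ apart. Hence $\|\iota(\tau)-\iota(\tau')\|\ge\|h\|_\infty/9$, and (13) completes the proof. □

**Theorem 5.2.** *For $n>216$, Example 4.1 with the code chosen after (12) has reformulations that are $1$-faithful at $0$ and use $O(n^{7/9}\log n)$ auxiliary variables. They can be chosen in either of the following forms:*

(i) *$G$ is a polynomial and $T$ is a compact convex set;*

(ii) *$T$ is a cube and $G$ is of class $C^r$, for any prescribed finite $r\ge2$.*

*The number of auxiliary variables does not depend on $r$.*

Proof: (i) Let $U$ be the open unit ball, $Y:=\mathbb R^{k_0+1}$ and $\Gamma(x,y):=(x,y,\|y\|^2)$. Put
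$$Z_0:=\big\{\big(x,\sqrt s\,(1,\iota(\tau))\big):\ x=(s,s\tau,z)\in X\cap U,\ \tau\in I\big\}.$$
Let $D$ be the closed convex hull of the bounded set $\Gamma(Z_0)$, and let $\sigma_D$ be its support function. Define
$$T:=\operatorname{conv}\{(w,\sigma_D(w)):\|w\|\le1\},\qquad G(x,y,w,w_0):=\langle w,\Gamma(x,y)\rangle-w_0.$$
Then $H(x,y)=\operatorname{dist}(\Gamma(x,y),D)$. We claim that
$$\varphi_+(x)\le C(1+\|y\|)H(x,y).\tag{15}$$

Take finitely many points $(x_\alpha,y_\alpha)\in Z_0$, with parameters $s_\alpha,\tau_\alpha$, and positive weights $\pi_\alpha$ summing to 1. Let $\epsilon$ be the distance from $\Gamma(x,y)$ to $\sum_\alpha\pi_\alpha\Gamma(x_\alpha,y_\alpha)$. Expanding the squares gives
$$V:=\sum_\alpha\pi_\alpha\|y_\alpha-y\|^2\le(1+2\|y\|)\epsilon .$$
Since $\iota$ is bounded and $\sqrt{s_\alpha}$ is a coordinate of $y_\alpha$,
$$\max\{s_\alpha,s_\beta\}\,\|\iota(\tau_\alpha)-\iota(\tau_\beta)\|^2\le C\|y_\alpha-y_\beta\|^2.$$
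Lemma 5.2 therefore yields
$$-s_\alpha s_\beta S_i(\tau_\alpha-\tau_\beta)\le C\big(s_\beta\|y_\alpha-y\|^2+s_\alpha\|y_\beta-y\|^2\big).$$

Write $\tilde x:=\sum_\alpha\pi_\alpha x_\alpha=(\tilde s,\tilde s\tilde\tau,\tilde z)$ with $\tilde\tau\in I$. If $\tilde s=0$, then $\tilde x\in X$ by (5). Otherwise, feasibility of the points $x_\alpha$ gives
$$\langle\xi_i,\tilde z\rangle+\tilde sS_i(\tilde\tau)\le\tilde sS_i(\tilde\tau)-\sum_\alpha\pi_\alpha s_\alpha S_i(\tau_\alpha)=-\frac1{2\tilde s}\sum_{\alpha,\beta}\pi_\alpha\pi_\beta s_\alpha s_\beta S_i(\tau_\alpha-\tau_\beta)\le CV.$$
In both cases $\varphi_+(\tilde x)\le CV$. As $\|x-\tilde x\|\le\epsilon$ and $\varphi$ is Lipschitz, taking the infimum over all convex combinations proves (15).

Since $Z_0\subset Z$, (15) shows that $Z$ projects onto $X\cap U$. With (6), it also gives (3) at $(0,0)$ for $p=1$. On $Z_0$ we have $y\to0$ as $x\to0$, so the condition in Proposition 3.1(i) holds at $(0,0)$. Hence the reformulation is $1$-faithful.

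(ii) Let $T\subset\mathbb R^N$ be the set from (i). It suffices to find a $C^r$ map $\Phi:\mathbb R^{m'}\to\mathbb R^N$ with $\Phi([0,1]^{m'})=T$, because substituting $\Phi$ for the index leaves $H$ unchanged. Put $b:=2^{2r+1}$ and $m':=(2r+1)N$.

Subdivide a cube containing $T$ repeatedly into $b^N=2^{m'}$ congruent cubes. Index these cubes by words $\alpha$ over $2^{m'}$ letters, and let $w_\alpha$ be the point of $T$ nearest to the center of cube $\alpha$. If $\alpha^-$ is the parent of $\alpha$, then $\|w_\alpha-w_{\alpha^-}\|\le Cb^{-|\alpha|}$. Every point of $T$ is the limit of the $w_\alpha$ along some infinite word.

Starting from $I_\emptyset:=[0,1]^{m'}$, define the children of $I_\alpha$ as follows: divide $I_\alpha$ into $2^{m'}$ congruent cubes and shrink each by the factor $1/2$ about its center. Then $I_\alpha$ has side $4^{-|\alpha|}$. Let $\phi_\alpha$ be rescaled copies of one smooth function with values in $[0,1]$, equal to 1 on $I_\alpha$ and supported in the interior of the concentric cube of twice the side. Put
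$$\Phi:=w_\emptyset+\sum_{\alpha\ne\emptyset}(w_\alpha-w_{\alpha^-})\phi_\alpha .$$
The terms with $|\alpha|=j$ have disjoint supports and $C^r$ norms $O(b^{-j}4^{rj})=O(2^{-j})$. Thus $\Phi\in C^r$. Each value of $\Phi$ either lies on a segment $[w_{\alpha^-},w_\alpha]$ or is a limit along an infinite word, and every such limit is attained on $I_\emptyset$. Since $T$ is closed and convex, $\Phi(I_\emptyset)=T$. □

**Remark 5.1.** The reformulations in this section are built from the feasible set itself, so they are existence results and not numerical methods. For tame reformulations with $p>1/2$, the worst case over polynomial programs with a locally closed feasible set, $l=1$ and the regularity properties of Proposition 4.1 lies between $n-6n^{2/3}$ and $n$. We have not determined its exact value.

## References

1. Yang, X. Q., Chen, Z. and Zhou, J.: Optimality conditions for semi-infinite and generalized semi-infinite programs via lower order exact penalty functions. J. Optim. Theory Appl. **169**, 984–1012 (2016). Statements are cited from the manuscript version.
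2. Stein, O.: Bi-level Strategies in Semi-infinite Programming. Kluwer, Boston (2003)
3. Still, G.: Generalized semi-infinite programming: theory and methods. Europ. J. Oper. Res. **119**, 301–313 (1999)
4. Polak, E. and Royset, J. O.: On the use of augmented Lagrangians in the solution of generalized semi-infinite min-max problems. Comput. Optim. Appl. **31**, 173–192 (2005)
5. Weber, G.-W.: Generalized semi-infinite optimization: on some foundations. Vychisl. Tekhnol. **4**, 41–61 (1999)
6. Diehl, M., Houska, B., Stein, O. and Steuermann, P.: A lifting method for generalized semi-infinite programs based on lower level Wolfe duality. Comput. Optim. Appl. **54**, 189–210 (2013)
7. Royset, J. O., Polak, E. and Der Kiureghian, A.: Adaptive approximations and exact penalization for the solution of generalized semi-infinite min-max problems. SIAM J. Optim. **14**, 1–33 (2003)
8. Rockafellar, R. T.: Augmented Lagrange multiplier functions and duality in nonconvex programming. SIAM J. Control **12**, 268–285 (1974)
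9. Lubin, M., Vielma, J. P. and Zadik, I.: Mixed-integer convex representability. Math. Oper. Res. **47**, 720–749 (2022)
10. Levin, E., Kileel, J. and Boumal, N.: The effect of smooth parametrizations on nonconvex optimization landscapes. Math. Programming **209**, 63–111 (2025)
11. Yomdin, Y.: The geometry of critical and near-critical values of differentiable mappings. Math. Ann. **264**, 495–515 (1983)
12. Kautz, W. H. and Singleton, R. C.: Nonrandom binary superimposed codes. IEEE Trans. Inform. Theory **10**, 363–377 (1964)
13. Hochbaum, D. S. and Maass, W.: Approximation schemes for covering and packing problems in image processing and VLSI. J. ACM **32**, 130–136 (1985)
14. Whitney, H.: A function not constant on a connected set of critical points. Duke Math. J. **1**, 514–517 (1935)
15. Stein, E. M.: Singular Integrals and Differentiability Properties of Functions. Princeton University Press (1970)
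16. Bochnak, J., Coste, M. and Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
17. Wongkew, R.: Volumes of tubular neighbourhoods of real algebraic varieties. Pacific J. Math. **159**, 177–184 (1993)
18. Basu, S., Pollack, R. and Roy, M.-F.: Algorithms in Real Algebraic Geometry. Springer, Berlin, second edition (2006)
19. Pawłucki, W.: Strict $C^p$-triangulations – a new approach to desingularization. J. Eur. Math. Soc. **26**, 3863–3909 (2024)
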